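# A Short Proof of Posterior Symmetry Breaking in Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a low-rank factorization $AB^\top$ is unchanged by the maps $(A,B)\mapsto(AW,BW^{-\top})$. De, Salehi and Gorodetsky found a rank condition on Gaussian priors that holds exactly when none of these maps, apart from the identity, preserves the posterior. Their proof first classifies all symmetries of the zero-mean model and then determines which of them survive a shift of the means. In this paper, we prove their theorem in full without the classification. If $W$ is a symmetry, then any non-zero column of $W-I$ certifies that the rank condition fails. Conversely, the reflection along any such certificate is a symmetry. The same argument covers non-diagonal precision matrices.

**Keywords:** Matrix completion, Bayesian matrix factorization, Gaussian priors, posterior symmetries

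## 1. Introduction

In *matrix completion*, one is given noisy values of some entries of a matrix $X\in\mathbb R^{m\times n}$ and is asked to predict the others. With $\Omega$ the set of observed positions and $\eta_{ij}$ the noise, the data are
$$y_{ij}=x_{ij}+\eta_{ij},\qquad (i,j)\in\Omega .$$
The Bayesian low-rank approach writes $X=AB^\top$ with $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$, and places priors on the factors. For invertible $W\in\mathbb R^{r\times r}$, the data cannot distinguish $(A,B)$ from $(AW,BW^{-\top})$. We are concerned with when the prior can.

### 1.1 Related Works

Gaussian priors on the factors underlie both variational methods (Lim and Teh, 2007) and Markov chain Monte Carlo methods (Salakhutdinov and Mnih, 2008). For zero-mean priors, Nakajima and Sugiyama (2011) exhibit posterior symmetries built from block-diagonal orthogonal matrices.

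De, Salehi and Gorodetsky (2020) show that this family contains every $W$ preserving the zero-mean posterior. Their main theorem, reproduced as Theorem 3 below, characterizes the prior means that leave only the identity. Their proof, the only one we know of, has five stages:

1. Split the log prior into four homogeneous terms, each of which must be invariant.
2. Extract two orthogonal matrices from the quadratic terms.
3. Show that these matrices are block diagonal and equal, and verify the converse.
4. Rewrite invariance of the linear terms as one matrix equation per block.
5. Decide when each equation has a unique orthogonal solution.

In a different setting, Ziyin, Xu and Chuang (2025) use off-center quadratic penalties to remove reflection symmetries from neural network losses.

### 1.2 Our Contributions

To decide whether a non-identity symmetry exists, it is enough to follow a single vector.

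- In Proposition 1, one comparison of Gaussian parameters turns invariance into four equations that are linear in the pair $(W,W^{-\top})$.
- We deduce Theorem 3 by inspecting one column of $W-I$ in one direction and checking one rank-one update in the other. We never construct the two orthogonal matrices, so they need not be reconciled, and there are no block equations to derive or solve.
- In Corollary 5, the same argument gives the exact criterion for arbitrary positive definite precision matrices.

Several ingredients are borrowed. Identifying a Gaussian by its parameters is standard. The last two equations of Proposition 1, and the commutation relation they imply, occur as intermediate steps in Appendix B of De et al. (2020). Our reflection is the Householder reflection of their Appendix C, in different coordinates. Condition (4) below has the form of the eigenvector test for observability (Hautus, 1969). The proofs here invoke no result from these papers.

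Section 2 sets up the model and states the four equations. Section 3 states the theorem and its corollaries, Section 4 gives two examples, and Section 5 concludes. Appendices A and B contain the entire proof of the theorem.

## 2. Notations and Bayesian Inference Setup

We work in the model of De et al. (2020).

### 2.1 Notations

The dimensions $m,n,r$ are arbitrary positive integers. Vectors are columns, $e_k$ is the $k$-th standard basis vector, and $I$ is the $r\times r$ identity. For an index set $\Lambda$, we write $z[\Lambda]$ for the corresponding entries of a vector, $M[:,\Lambda]$ for the corresponding columns of a matrix, and $T[\Lambda,\Lambda]$ for the principal submatrix.

### 2.2 Prior and Likelihood Models

Under the prior, the columns of $A$ and $B$ are independent, with
$$a_k\sim\mathcal N(\mu_{a,k},\tau_{a,k}^{-1}I_m),\qquad b_k\sim\mathcal N(\mu_{b,k},\tau_{b,k}^{-1}I_n),\qquad \tau_{a,k},\tau_{b,k}>0 .$$
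Put $M_a=[\mu_{a,1}\ \cdots\ \mu_{a,r}]$ and $T_a=\operatorname{diag}(\tau_{a,1},\dots,\tau_{a,r})$, and define $M_b$ and $T_b$ likewise. The prior density is then proportional to $e^{-E/2}$, where
$$E(A,B)=\operatorname{tr}\!\big[(A-M_a)T_a(A-M_a)^\top\big]+\operatorname{tr}\!\big[(B-M_b)T_b(B-M_b)^\top\big].\tag{1}$$
Partition $\{1,\dots,r\}$ into blocks $\Lambda_1,\dots,\Lambda_q$, two indices sharing a block exactly when they give the same product $\tau_{a,k}\tau_{b,k}$.

The noise is independent and Gaussian. We use only two properties of the resulting likelihood $p(y\mid A,B)$: it is positive, and it depends on $(A,B)$ only through $AB^\top$.

### 2.3 The Posterior and its Symmetries

Bayes' rule gives $p(A,B\mid y)\propto p(y\mid A,B)\,e^{-E(A,B)/2}$. We call an invertible $W\in\mathbb R^{r\times r}$ a *symmetry* if
$$p(AW,BW^{-\top}\mid y)=p(A,B\mid y)\qquad\text{for all }A,B .$$

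**Proposition 1.** *Let $W$ be invertible and put $V=W^{-\top}$. Then $W$ is a symmetry if and only if*
$$M_aW=M_a,\qquad M_bV=M_b,\qquad WT_a=T_aV,\qquad VT_b=T_bW.\tag{2}$$

The proof is in Appendix A. Although we will not need it, the zero-mean classification follows at once.

**Corollary 2** (Nakajima and Sugiyama, 2011; De et al., 2020). *When $M_a=0$ and $M_b=0$, the symmetries are exactly the matrices*
$$W=T_a^{1/2}QT_a^{-1/2}=T_b^{-1/2}QT_b^{1/2}$$
*with $Q$ orthogonal and block diagonal for the partition $\Lambda_1,\dots,\Lambda_q$.*

*Proof.* The first two equations of (2) are vacuous. Put $Q=T_a^{-1/2}WT_a^{1/2}$. The third equation says $WT_aW^\top=T_a$, that is, $QQ^\top=I$. Given the third, multiplying the fourth on the left by $T_a$ shows that it is equivalent to $WT_aT_b=T_aT_bW$. This says that $Q$ commutes with $T_aT_b$, that is, $Q$ is block diagonal. Such a $Q$ also commutes with $(T_aT_b)^{1/2}$, which gives the second expression for $W$. ∎

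## 3. Breaking the Symmetries with Non-Zero Mean Priors

We now allow arbitrary means and state the main result.

**Theorem 3** (De, Salehi and Gorodetsky, 2020). *The identity is the only symmetry if and only if each of the matrices*
$$P_\ell=\begin{bmatrix}M_a[:,\Lambda_\ell]\,T_a[\Lambda_\ell,\Lambda_\ell]^{1/2}\\[2pt] M_b[:,\Lambda_\ell]\,T_b[\Lambda_\ell,\Lambda_\ell]^{1/2}\end{bmatrix},\qquad 1\le\ell\le q,\tag{3}$$
*has full column rank.*

Call a non-zero vector $x\in\mathbb R^r$ a *free direction* if, for some real $c$,
$$T_aT_b\,x=c\,x,\qquad M_ax=0,\qquad M_bT_b\,x=0.\tag{4}$$
Up to a rescaling of coordinates, the free directions are the non-zero null vectors of the matrices $P_\ell$, padded with zeros. The proof in Appendix B rests on two observations. If $W$ is a symmetry, every non-zero column of $W-I$ is a free direction. If $x$ is a free direction, then
$$W=I-\frac{2\,xx^\top T_b}{x^\top T_b\,x}\tag{5}$$
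is a symmetry.

The practical criterion of De et al. (2020) is an immediate consequence of the theorem.

**Corollary 4.** *If $M_a$ or $M_b$ has linearly independent columns, then the identity is the only symmetry.*

*Proof.* The upper or the lower part of each $P_\ell$ already has full column rank. ∎

The proof also allows correlations within the rows of the factors.

**Corollary 5.** *Let $T_a$ and $T_b$ in (1) be any symmetric positive definite matrices. Then the identity is the only symmetry if and only if there is no free direction.*

*Proof.* Appendix A and Steps 2 and 3 of Appendix B use diagonality only to know that $e_1,\dots,e_r$ is a basis of eigenvectors of $T_aT_b$. In general, $T_aT_b$ is similar to the symmetric matrix $T_b^{1/2}T_aT_b^{1/2}$, so it has a real eigenbasis. Use that basis in Step 2. ∎

## 4. Worked Examples

Both examples take $r=2$, $M_a=[\mu\ \ \mu]$ and $M_b=[\nu\ \ 4\nu]$, with $\mu$ and $\nu$ non-zero.

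### 4.1 Example 1: Equal Precision Products

Let $T_a=\operatorname{diag}(1,4)$ and $T_b=\operatorname{diag}(4,1)$. Then $T_aT_b=4I$, and $x=(1,-1)^\top$ is a free direction. Formula (5) gives the symmetry
$$W=\frac15\begin{bmatrix}-3&2\\8&3\end{bmatrix}.$$
Either column of $W-I$ recovers $x$ up to scale.

### 4.2 Example 2: Distinct Precision Products

Keep $T_a$ and change $T_b$ to $\operatorname{diag}(4,2)$. The eigenvectors of $T_aT_b=\operatorname{diag}(4,8)$ are the non-zero multiples of $e_1$ and $e_2$, and $M_a$ annihilates none of them. Only the identity survives, even though both mean matrices have rank one.

## 5. Conclusion

We have proved the symmetry breaking theorem of De, Salehi and Gorodetsky by passing directly between a symmetry and a single eigenvector of $T_aT_b$. The argument needs no description of the symmetry group. It applies to any positive likelihood depending only on $AB^\top$, and to any positive definite precision matrices.

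## Appendix A. Proof of Proposition 1

**Proposition 1.** *An invertible $W$ is a symmetry if and only if $W$ and $V=W^{-\top}$ satisfy*
$$M_aW=M_a,\qquad M_bV=M_b,\qquad WT_a=T_aV,\qquad VT_b=T_bW.\tag{2}$$

*Proof.* The likelihood is positive and $(AW)(BV)^\top=AB^\top$. Hence $W$ is a symmetry exactly when $E(AW,BV)=E(A,B)$ for all $A,B$.

Since $AW-M_a=(A-M_aW^{-1})W$, and likewise for $B$, the function $E(AW,BV)$ again has the form (1), with $(M_a,M_b,T_a,T_b)$ replaced by
$$\big(M_aW^{-1},\ M_bV^{-1},\ WT_aW^\top,\ VT_bV^\top\big).$$

A function of the form (1), with $T_a,T_b$ symmetric positive definite, determines its four parameters. Indeed, $(M_a,M_b)$ is its only zero. Moving one row of $A$ or of $B$ away from this zero by $h^\top$ gives the value $h^\top T_ah$ or $h^\top T_bh$, and a symmetric matrix is determined by its quadratic form.

Thus $W$ is a symmetry exactly when the two lists of parameters agree. Multiplying these four equalities on the right by $W,V,V,W$ respectively, and using $W^\top V=V^\top W=I$, gives the equivalent system (2). ∎

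## Appendix B. Proof of Theorem 3

**Theorem 3.** *The identity is the only symmetry if and only if every $P_\ell$ in (3) has full column rank.*

*Proof.* We show that each of the two conditions fails exactly when there is a free direction, that is, a vector $x\ne0$ satisfying, for some $c$,
$$T_aT_b\,x=c\,x,\qquad M_ax=0,\qquad M_bT_b\,x=0.\tag{4}$$

**Step 1. A free direction exists if and only if some $P_\ell$ has a non-zero null vector.** Substitute $x=T_a^{1/2}z$ with $z\neq0$. The first equation of (4) says that $z$ is supported on a single block $\Lambda_\ell$, on which $\tau_{a,k}\tau_{b,k}=c$. In that case $T_bx=\sqrt c\,T_b^{1/2}z$ with $c>0$, so the other two equations say precisely that $P_\ell\,z[\Lambda_\ell]=0$.

**Step 2. A symmetry $W\ne I$ gives a free direction.** By (2),
$$T_aT_bW=T_aVT_b=WT_aT_b,\qquad M_aW=M_a,\qquad M_bT_bW=M_bVT_b=M_bT_b .$$
So $W-I$ commutes with $T_aT_b$, and $M_a(W-I)$ and $M_bT_b(W-I)$ both vanish. Choose $k$ with $x=(W-I)e_k\ne0$. Since $e_k$ is an eigenvector of $T_aT_b$, this $x$ satisfies (4).

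**Step 3. A free direction $x$ gives a symmetry $W\ne I$.** Scale $x$ so that $x^\top T_bx=2$, and put
$$u=T_bx,\qquad W=I-xu^\top .$$
As $u^\top x=2$, we have $Wx=-x$ and $W^2=I$. Thus $W\neq I$ is invertible, with $V=W^{-\top}=I-ux^\top$. By (4), $M_ax=0$ and $M_bu=0$, which give the first two equations of (2). Also $T_au=cx$, so
$$WT_a=T_a-c\,xx^\top=T_aV,\qquad VT_b=T_b-uu^\top=T_bW .$$
Hence $W$ is a symmetry by Proposition 1. ∎
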